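\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ediv}{\epsilon^*_{\mathrm{div}}}
\newcommand{\ebdd}{\epsilon^*_{\mathrm{bdd}}}
\newcommand{\NB}{\mathsf{NB}}
\newcommand{\C}{\mathcal C}
\newcommand{\TL}{T_3^{(L)}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{How Much Error Can Self-Play Survive?\\ Volume Growth and the Replay Window Decide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-play prover is trained on problems that its earlier versions have solved. It is accurate on them up to a training error
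$\epsilon$ and may forget everything else. \citet{chenli2026} and \citet{jiang2026} bounded the error that particular curricula
tolerate. We determine what the best curriculum tolerates, on every theorem graph of bounded degree. Suppose that the largest
balls grow at exponential rate $g$ and that a proof may be used for $W$ rounds. If $\epsilon<(1-1/g)^{1/W}$, some curriculum forces
the knowledge to be unbounded. If $\epsilon>(1-1/g)^{1/W}$, none does, whatever its memory and its use of pass rates. On
quasi-transitive graphs we also find the optimal exponential growth rate of the knowledge for every $\epsilon$ and $W$. We then
bound the tolerance of every local curriculum by the min-entropy rate of its proposals at constant pass rates. On graphs with
property~A the bound is exact for homogeneous nearest-neighbour proposals that ignore pass rates, and every reversible random walk
covered by Chen and Li's theorem has divergence tolerance exactly equal to its spectral gap. The three open questions of
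\citet{jiang2026} are settled as corollaries.
\end{abstract}

\noindent\textbf{Keywords:} self-play, forgetting, replay, volume growth, drifting games, property A

\section{Introduction}\label{sec:intro}

Systems such as STP \citep{dong2025} and Absolute Zero \citep{zhao2025} improve a model by training it on problems that the system
has itself proposed and solved. Training controls the error on the current distribution and nowhere else, so a problem that is
solvable in one round can be lost in the next. Such losses occur in reinforcement-learning post-training, and replaying earlier
successes reduces them \citep{shen2026}. When a loop of this kind stops improving, one would like to know whether a better
curriculum would have kept it going.

\citet{chenli2026} introduced a model in which this can be asked. Problems are the vertices of a graph, adjacent problems have
similar pass rates, and the knowledge of a prover is the set of problems that it solves reliably. They showed that a random-walk
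curriculum makes the knowledge grow exponentially when the training error is below the spectral gap $\lambda_0$, and hence when it
is below $\Phi^2/2$, where $\Phi$ is the conductance. \citet{jiang2026} proved a converse up to a constant factor from a suitably
chosen start, and studied the $3$-regular tree $\TL$ with each edge subdivided into $L$ edges. There, memoryless local rules
tolerate error of order $L^{-2}$, and the non-backtracking curriculum $\NB$ tolerates $1-2^{-1/L}$. Both papers treat specific
curricula or restricted classes. Neither gives a limit that binds all curricula.
\begin{center}
\begin{minipage}{0.88\linewidth}
\centering\itshape
On an arbitrary theorem graph, at which training errors can some curriculum keep the knowledge growing, and which property of a
given curriculum decides how close it comes to this limit?
\end{minipage}
\end{center}
The first part has a closed-form answer. Say that a curriculum has window $W$ if it trains only on problems that one of the last
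$W$ provers could solve. Nothing else is restricted, and $W=1$ means that there is no replay. If $g$ is the exponential growth rate
of the largest balls of the graph, the critical training error is
\[
c_W=\Big(1-\frac1g\Big)^{1/W}
\]
(Theorem~\ref{thm:cap}). So self-play with a finite window can improve without bound at some positive error if and only if $g>1$.
Positive conductance is not needed. A window of $W$ rounds replaces the critical error by its $W$-th root. On quasi-transitive
graphs we determine the best growth rate of the knowledge as well. It is $(1-\epsilon)g$ without replay, when this exceeds $1$, and
$\epsilon+(1-\epsilon)g$ with unlimited replay (Theorem~\ref{thm:rate}).

For the second part we consider local curricula, in which each sample moves a bounded distance after reading the nearby pass rates.
Samples may carry arbitrary memory and the rule may change in every round. Run the proposals with all pass rates constant, and let
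$\rho$ be the worst-case factor per step by which the largest point mass decays. The tolerance is at most $1-\rho$ on every graph
with property~A, a class that contains all trees and the Cayley graphs of amenable, hyperbolic and linear groups
(Theorem~\ref{thm:entropy}). The response of the curriculum to non-constant pass rates does not enter this bound.
Table~\ref{tab:main} compares the results with earlier ones.

\begin{table}[t]
\caption{\textbf{Forgetting tolerances from a single start vertex.} All graphs have bounded degree. Only the fourth row allows replay.}
\label{tab:main}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Curriculum & Graph & Tolerance & Source\\
\midrule
Reversible walk & any & $\ediv\ge\lambda_0\ge\Phi^2/2$ & \citet{chenli2026}\\
Memoryless, radius $k$ & $\TL$, $L\ge10^5k$ & $\ebdd\le6\cdot10^{31}k^5/L^2$ & \citet{jiang2026}\\
$\NB$ & $\TL$ & $\ediv=\ebdd=1-2^{-1/L}$ & \citet{jiang2026}\\
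\midrule
All with window $W$ & any & $\sup\ebdd=(1-1/g)^{1/W}$ & Thm~\ref{thm:cap}\\
Any local curriculum & property A & $\ebdd\le1-\rho$ & Thm~\ref{thm:entropy}\\
Reversible walk & property A & $\ediv=\lambda_0$ & Cor.~\ref{cor:walks}\\
Memoryless, radius $k$, clock & $\TL$, $L>4k$ & $\ebdd\le\pi^2k^2/(8(L-3k)^2)$ & Cor.~\ref{cor:questions}\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions. The first is one prover that stalls every curriculum above $c_W$, together with curricula that match
it in threshold and in growth rate. The second is the entropy bound for local curricula, which shows that the spectral condition of
Chen and Li is exact on graphs with property~A. The third is an answer to each of the three questions in Section~5 of
\citet{jiang2026} (Corollary~\ref{cor:questions}).

\subsection{Related work}

\paragraph{Growth theory of self-play.}
The theorem graph is due to \citet{chenli2026}. The admissible provers and the two tolerances are those of \citet{jiang2026}, which
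is the closest earlier work. We reuse three of its ideas: showing a curriculum constant pass rates in order to disable its feedback,
counting the knowledge through the largest point mass, and a cosine test function on $\TL$. It also shows that replaying the whole
history gives an outward curriculum at least linear growth at every error below $1/2$. Finite windows and optimal growth rates are
not considered there.

\paragraph{Boosting and curricula.}
Our curricula weight each problem by the potential that a failure on it would destroy, and the potential is computed for a prover
that errs at random. This is the method of the tenure game \citep{spencer1994}, of boosting by majority \citep{freund1995} and of
drifting games \citep{schapire2001}. Here the chips of the game multiply according to the geometry of a graph, and the lower bound
has to hold against curricula that are not organised into chips at all. \citet{amin2025} apply boosting to training on synthetic
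data, and \citet{rajaraman2026} analyse the selection of prompts by the model's correctness. Both work with a fixed pool or
distribution of problems.

\paragraph{Growth, percolation and property A.}
Lemma~\ref{lem:spread} is a form of the theorem of \citet{furstenberg1967} on subperiodic trees, which \citet{lyons1995} applied to
Cayley graphs. \citet{lehner2017} used it to identify the growth rate as the threshold of the firefighter game, in which the budget
is a number of vertices and protection is permanent. Proposition~\ref{prop:bfs} adapts the exploration argument by which
\citet{bs1996} bound the percolation threshold. Property~A was introduced by \citet{yu2000}, and we use it in the form of metric
sparsification \citep{ctwy2008,brodzki2013,sako2014}.

\section{Model and preliminaries}\label{sec:model}

The theorem graph $G=(V,E)$ is infinite and connected, has maximum degree $\Delta<\infty$ and has a start vertex $o$. We write
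$B(X,r)$ for the set of vertices within distance $r$ of $X$, and
\[
v(r)=\max_{x\in V}|B(x,r)|,\qquad g=\lim_{r\to\infty}v(r)^{1/r}.
\]
The limit exists because $v(r+r')\le v(r)v(r')$. The graph is quasi-transitive if its automorphism group has finitely many orbits
on $V$. The tree $\TL$, with $o$ of degree $3$, is quasi-transitive and has $g=2^{1/L}$.

Fix $p\in(0,1)$. In round $t=0,1,\dots$ the prover is trained on a distribution $D_t$ on $V$ and then has pass rates
$s_t:V\to[0,1]$. Its knowledge is $K_t=\{s_t\ge p\}$.

\begin{definition}[Admissible provers; \citealp{jiang2026}]
A sequence $(s_t)$ is admissible at level $\epsilon$ if, for all $t$, $D_t(K_t)\ge1-\epsilon$ and $|s_t(x)-s_t(y)|\le p/2$ on every
edge $\{x,y\}$.
\end{definition}

Thus $s_t\ge p/2$ on $B(K_t,1)$, and the filter of Chen and Li collects proofs at the vertices where $s_t\ge p/2$. All provers that
we construct use the profiles $s^K$, equal to $p$ on $K$, to $p/2$ on $B(K,1)\setminus K$ and to $0$ elsewhere. These satisfy the
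edge condition and have knowledge $K$.

\begin{definition}[Curricula with a window]
Let $W\in\{1,2,\dots,\infty\}$. A curriculum with window $W$ sets $D_0=\delta_o$ and chooses $D_t$, for $t\ge1$, as an arbitrary
function of $G$ and $s_0,\dots,s_{t-1}$, subject to
\begin{equation}\label{eq:window}
\supp D_t\ \subseteq\ \bigcup_{\max\{0,\,t-W\}\le t'<t}\{s_{t'}\ge p/2\}.
\end{equation}
\end{definition}

The dynamics of Chen and Li has window $1$, and so do Jiang's curricula when they use neither replay nor a proof library.

\begin{definition}[Tolerances; \citealp{jiang2026}]
$\ediv(\C)$ is the supremum of the levels $\epsilon\in[0,1)$ at which all admissible sequences for $\C$ have $|K_t|\to\infty$.
$\ebdd(\C)$ is the infimum of the levels at which one of them has $\sup_t|K_t|<\infty$. Here $\sup\emptyset=0$ and
$\inf\emptyset=1$.
\end{definition}

Always $\ediv\le\ebdd$. We call $\ediv$ the divergence tolerance, and say that a prover with bounded knowledge stalls $\C$.

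\begin{definition}[Local curricula]\label{def:local}
A local curriculum of radius $k\ge1$ has a countable set $\Omega$ of sample states, each with a position $x(\omega)\in V$. For each
round $t$, profile $s$ and state $\omega$ it has a measure $M_t^s(\omega,\cdot)$ on $\Omega$ such that:
\begin{enumerate}
\item[(i)] it depends only on the restriction of $s$ to $B(x(\omega),k)$, and it charges only states whose position $y$ lies in this
ball and has $s(y)\ge p/2$;
\item[(ii)] its total mass is at most a constant $\beta\ge1$;
\item[(iii)] if $s\equiv p$ on $B(x(\omega),k)$, it is a probability measure, denoted $M_t(\omega,\cdot)$.
\end{enumerate}
The measure $\mu_0$ is a point mass at a state with position $o$, $\mu_{t+1}=\mu_tM_t^{s_t}$, and $D_t$ is the normalised law of
the position under $\mu_t$. We consider only prover sequences with $\mu_t\ne0$ for all $t$.
\end{definition}

A proposal followed by the filter has $\beta=1$. This covers any memory attached to a sample, and it covers Jiang's class
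$\mathcal P_0(k)$, in which $\Omega=V$ and the proposal is an isomorphism-equivariant function of the rooted ball of radius $k$
labelled by its pass rates. Batch selection, which multiplies the mass of a proposal $y$ by $\varpi(s(y))/\varpi(p)$ for a bounded
weight $\varpi$ that vanishes below $p/2$ and is positive at $p$, is covered by a larger $\beta$.

\paragraph{The free chain.}
We call $M_t$ the free kernel, and write $X_t$ for the position of the Markov chain with these kernels. Put
\[
A_n=\inf\ \max_y\Pr(X_{t+n}=y),\qquad\rho=\lim_{n\to\infty}A_n^{1/n}=\sup_{n\ge1}A_n^{1/n},
\]
where the infimum is over all $t$ and all laws of the state at time $t$ that are concentrated on one position. Conditioning on the
most likely position gives $A_{n+n'}\ge A_nA_{n'}$, which justifies the formula for $\rho$. The number $-\log\rho$ is the min-entropy
rate. The blind version $\C^\flat$ of $\C$ proposes by $M_t$ whatever the pass rates are, and then applies the filter.

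We call $\C$ homogeneous if $M_t=M$ does not depend on $t$, the number of states at a position is bounded, and some group acts
compatibly on $G$ and $\Omega$, preserves $M$ and has finitely many orbits on $\Omega$, each reachable from every state. On a
vertex-transitive graph every rule of $\mathcal P_0(k)$ is homogeneous.

\paragraph{Property A.}
$G$ has property~A if for all $\eta>0$ and $r\ge1$ there is $S$ with the following property. Every finitely supported probability
measure gives mass at least $1-\eta$ to a union of sets of diameter at most $S$ whose pairwise distances exceed $r$. This is
equivalent to Yu's definition \citep[Theorems~5.1 and~5.2]{sako2014}. It holds for trees (Lemma~\ref{lem:tree}) and for Cayley graphs
of amenable, hyperbolic and linear groups \citep{nowakyu2012,ghw2005}.

\section{Main results}\label{sec:results}

\subsection{The best curriculum}

\begin{theorem}[Critical training error]\label{thm:cap}
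Let $W<\infty$, $\epsilon\in(0,1)$ and $c_W=(1-1/g)^{1/W}$.
\begin{enumerate}
\item[(a)] If $\epsilon>c_W$, there is $C=C(G,W,\epsilon)$ such that every curriculum with window $W$ has an admissible prover
sequence with $|K_t|\le C$ for all $t$. If in each round the curriculum may add $m$ problems of its choice to the right side of
\eqref{eq:window}, the same holds with the bound $C(1+m)$.
\item[(b)] If $\epsilon<c_W$, some curriculum with window $W$ has $\sup_t|K_t|=\infty$ for every admissible prover sequence. If
moreover $G$ is quasi-transitive or $\epsilon<c_W/(1+3c_W)$, the curriculum can be chosen so that $|K_t|\to\infty$.
\end{enumerate}
Hence, over curricula with window $W$,
\[
\frac{c_W}{1+3c_W}\ \le\ \sup_{\C}\ediv(\C)\ \le\ \sup_{\C}\ebdd(\C)\ =\ c_W,
\]
and both suprema equal $c_W$ when $G$ is quasi-transitive.
\end{theorem}

Part (a) allows unlimited memory, global knowledge of $G$ and any reweighting of samples. The $m$ extra problems can be external
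data or an archive of old proofs, and above the threshold self-play multiplies their number only by a constant. The prover in (a)
has $K_t\subseteq\supp D_t$ and generalises no further than the edge condition forces, so it is conservative in the sense of
\citet[Appendix~H]{jiang2026}.

On $\TL$ the critical error is about $((\ln2)/L)^{1/W}$. The orders $L^{-2}$ and $L^{-1}$ found by Jiang therefore continue as
$L^{-1/2},L^{-1/3},\dots$, and a constant error requires a window of order $\log L$. On a general graph the spectral gap of the simple
random walk satisfies $\lambda_0\le(\sqrt g-1)^2/(g+1)$ \citep{fujiwara1996}, so $c_1\ge\sqrt{\lambda_0}$. Thus a quadratic gain over
the spectral condition is available on every graph, without replay. On an amenable group of exponential growth, $\lambda_0=\Phi=0$
while $c_1>0$.

For $b\ge1$ let $\Lambda_W(b,\epsilon)$ be the unique $\Lambda>0$ with
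\begin{equation}\label{eq:Lambda}
b(1-\epsilon)\sum_{0\le a<W}\epsilon^a\Lambda^{-a-1}=1 .
\end{equation}
It is continuous and increasing in $b$, with $\Lambda_1=(1-\epsilon)b$ and $\Lambda_\infty=\epsilon+(1-\epsilon)b$. For finite $W$,
the number $\Lambda_W-1$ has the sign of $b(1-\epsilon^W)-1$.

\begin{theorem}[Optimal growth rate]\label{thm:rate}
Let $G$ be quasi-transitive, $W\le\infty$ and $\epsilon\in(0,1)$. Then
\[
\max_{\C}\ \inf_{(s_t)}\ \liminf_{t\to\infty}|K_t|^{1/t}\ =\ \max\{1,\Lambda_W(g,\epsilon)\},
\]
where $\C$ has window $W$ and $(s_t)$ is admissible at level $\epsilon$. The same holds with $\limsup$ in place of $\liminf$.
\end{theorem}

On $\TL$ the optimal curriculum is $\NB$ with retries. At the threshold, each failure multiplies the weight of a problem by
$1/\epsilon$. On other graphs the optimal curricula look ahead in $G$, and we make no claim about their running time. Under the
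isoperimetric assumption of Chen and Li, the following rule needs no lookahead.

\emph{Breadth-first retry} keeps a queue, initially $\{o\}$, and trains on it with weights $\epsilon^{-a}$, where $a$ is the number
of times that a problem has failed. A queued problem in $K_t$ leaves the queue, and its neighbours that have never been queued enter.
A queued problem outside $K_t$ fails, and it is dropped at its $W$-th failure. The rule calls the neighbour oracle once for each
solved problem. Let $h=\inf|B(S,1)\setminus S|/|S|$ over finite nonempty $S$, so that $h\ge\Phi/\Delta$ for the conductance $\Phi$ of
the simple random walk.

\begin{proposition}[An explicit curriculum]\label{prop:bfs}
If $W<\infty$ and $\Theta=(1+h)(1-\epsilon^W)>1$, then under breadth-first retry every admissible prover sequence has
$|K_t|\ge(1-\epsilon)\epsilon^{W-1}(1-1/\Theta)\,\Theta^{\lfloor t/W\rfloor}$.
\end{proposition}

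On regular trees $1+h=g$, so this rule works at every error below $c_W$. When $g=1$ every finite window leads to a plateau. On
lattices we determine its height.

\begin{proposition}[Optimal plateau]\label{prop:lattice}
On $\mathbb Z^d$ with a fixed finite window $W$, as $\epsilon\to0$,
\[
\sup_{\C}\inf_{(s_t)}\sup_t|K_t|=\Theta_{d,W}\big(\epsilon^{-W(d+1)}\big).
\]
\end{proposition}

For the lazy random walk the height is of order $\epsilon^{-d/2}$ \citep[Appendix~G]{jiang2026}.

\subsection{A given local curriculum}

\begin{theorem}[Entropy bound]\label{thm:entropy}
Let $\C$ be a local curriculum of radius $k$. If $G$ has property~A, put $\chi=1$. Otherwise assume $\beta=1$ and put $\chi=v(k+1)$.
\begin{enumerate}
\item[(a)] $\ebdd(\C)\le\chi(1-\rho)$.
\item[(b)] If $M_t=M$ for all $t$, then $\ediv(\C)\le\chi\big(1-M^n(\omega,\omega)^{1/n}\big)$ for every $n\ge1$ and every state
$\omega$ that the free chain can reach.
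\item[(c)] If $G$ has property~A, $\C$ is homogeneous and $M$ moves the position by at most one edge, then
\[
\ebdd(\C)\ \le\ \ediv(\C^\flat)\ =\ \ebdd(\C^\flat)\ =\ 1-\rho .
\]
\end{enumerate}
\end{theorem}

In the setting of (c), no local use of the pass rates and no bounded selection weight tolerates more error than the same proposer
run blind.

\begin{corollary}[Random walks]\label{cor:walks}
\leavevmode
\begin{enumerate}
\item[(a)] Let $P$ be a nearest-neighbour kernel that is positive on all edges and reversible for a bounded measure $\pi$, and let
$\lambda_0=1-\|P\|_{\ell^2(\pi)}$. Then $\lambda_0\le\ediv(P)\le(\Delta^2+1)\lambda_0$. If $G$ has property~A, then
$\ediv(P)=\lambda_0$. If in addition $P$ is invariant under a group of automorphisms with finitely many orbits, then
$\ebdd(P)=\lambda_0$.
\item[(b)] Let $G$ be regular of degree at least $3$ with property~A, and let $\NB$ propose a uniform neighbour other than the previous
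vertex. Then $\ediv(\NB)\le9\lambda_0$, where $\lambda_0$ is the gap of the simple random walk.
\end{enumerate}
\end{corollary}

So on these regular graphs $\NB$ gains only a bounded factor over the random walk, although the best curriculum gains at least
quadratically.

\subsection{Three questions of Jiang}

\citet{jiang2026} asks whether a replay-free curriculum of bounded oracle cost can exceed order $L^{-1}$ on $\TL$, whether the order
$L^{-2}$ persists when a memoryless rule may change between rounds, and whether the best tolerance in $\mathcal P_0(k)$ has the order
of $\lambda_0$ on all graphs of bounded degree. The answers are no, yes and no.

\begin{corollary}\label{cor:questions}
\leavevmode
\begin{enumerate}
\item[(a)] On $\TL$ every curriculum with window $1$ has $\ebdd\le1-2^{-1/L}$. Hence $\NB$ is exactly optimal.
\item[(b)] Let $L>4k$. On $\TL$, a curriculum that uses any prescribed sequence of rules from $\mathcal P_0(k)$, with the filter or
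with batch selection, has $\ebdd\le\pi^2k^2/(8(L-3k)^2)$.
\item[(c)] There is a $4$-regular Cayley graph with $\lambda_0=0$ on which a rule of $\mathcal P_0(4)$ has $\ediv>0.09$.
\end{enumerate}
\end{corollary}

\section{Technical overview}\label{sec:overview}

\subsection{The critical error}

\paragraph{A random prover.}
Suppose that each attempt at a problem failed independently with probability $\epsilon$. A line of descent would be lost after $W$
consecutive failures, so it would advance one step with probability $1-\epsilon^W$. Each step multiplies the number of lines by about
$g$. The population would survive when $g(1-\epsilon^W)>1$, with growth rate given by \eqref{eq:Lambda}. The proofs show that both
players can enforce this outcome deterministically.

\paragraph{The prover's side.}
A general curriculum has no lines of descent, so the prover creates its own. It covers the problems allowed by \eqref{eq:window} with
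balls. A ball that it learns gains one unit of radius, and a ball that it fails $W$ times in a row disappears. Fix $b>g$ and price a
ball of radius $r$ at $b^r$. For large $R$, a ball of radius $R$ can be split into single vertices without raising the total price, so
all prices stay bounded. For any training distribution, a knapsack choice then destroys an $\epsilon$ fraction of the price at stake,
up to one ball. The total price obeys $\Psi_{t+1}\le\Lambda\Psi_t+O(1)$ (Lemma~\ref{lem:cover}).

\paragraph{The curriculum's side.}
Fix $b<g$. Somewhere in $G$ there is a long random geodesic whose $r$-th vertex has no atom above $b^{-r}$ (Lemma~\ref{lem:spread}).
The curriculum sends a token along each of its realisations and weights the token by the price that a failure would destroy. Then
$\Psi_{t+1}\ge\Lambda\Psi_t$. The weight at one vertex is bounded, so $|K_t|$ is at least of order $\Psi_t$ (Lemma~\ref{lem:grow}).

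\subsection{The entropy bound}

The prover cannot simply forget an $\epsilon$ fraction of the mass, because samples near the edge of the knowledge can move back in,
and batch selection can multiply them. Property~A removes both effects. It splits almost all of the mass into separated pieces, which
the prover keeps or forgets whole. In each round the prover can therefore either reduce its knowledge to a fixed size or destroy almost
an $\epsilon$ fraction of the mass, while protecting any given bounded region (Lemma~\ref{lem:cut}).

It protects the descendants of one heavy vertex. They see constant pass rates and follow the free chain, and by recentring the region
every $n$ rounds the prover keeps a fraction $A_n\approx\rho^n$ of them. If $\epsilon>1-\rho$, the total mass shrinks faster than this
part of it. That cannot last long, so the knowledge returns to the fixed size at bounded intervals.

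\section{Conclusion}

In the theorem-graph model, the training error that self-play can survive is determined by the volume growth of the graph and the
length of the replay window. The error that a given local curriculum can survive is limited by the min-entropy rate of its proposals,
and for reversible walks on graphs with property~A it is the spectral gap.

Three points remain open. On graphs that are not quasi-transitive we determine the best divergence tolerance only up to the factor
$1+3c_W$. We do not know whether a curriculum with bounded lookahead reaches $c_W$ on every Cayley graph. We also do not know whether
Theorem~\ref{thm:entropy} holds with $\chi=1$ on all graphs of bounded degree.

\appendix

\section{The best curriculum: proofs of Theorems~\ref{thm:cap} and~\ref{thm:rate}}\label{app:cap}

\paragraph{Roadmap.} Both players use the potential of Section~\ref{sec:potential}. Lemma~\ref{lem:cover} constructs the prover, and
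Lemmas~\ref{lem:spread} and~\ref{lem:grow} construct the curriculum. Section~\ref{sec:assemble} proves the two theorems, and
Section~\ref{sec:props} proves Propositions~\ref{prop:bfs} and~\ref{prop:lattice}.

\subsection{The potential}\label{sec:potential}

Let $b>1$ and $\Lambda=\Lambda_W(b,\epsilon)$. For finite $W$ put
\[
u_a=b(1-\epsilon)\sum_{j=0}^{W-1-a}\epsilon^j\Lambda^{-j-1}\qquad(0\le a\le W),
\]
so that $1=u_0\ge u_1\ge\dots\ge u_W=0$. For $W=\infty$ put $u_a=1$ for all $a$. In both cases, for $a<W$,
\begin{equation}\label{eq:u}
b-\epsilon(b-u_{a+1})=\Lambda u_a\qquad\text{and}\qquad1-\epsilon\le u_a\le1 .
\end{equation}
The identity follows by splitting off the term $j=0$. At $a=0$ it gives $\Lambda\le b$, and then
$u_a\ge b(1-\epsilon)/\Lambda\ge1-\epsilon$.

\subsection{A prover against all curricula}

\begin{lemma}[Covering prover]\label{lem:cover}
Let $r_0\ge0$ and $R\ge1$ be integers such that every ball of radius $r_0+R$ is covered by at most $b^R$ balls of radius $r_0$.
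Every curriculum with window $W$ and $m\ge0$ extra problems per round has an admissible prover sequence with $s_t=s^{K_t}$,
$K_t\subseteq\supp D_t$ and
\[
|K_t|\le\frac{v(r_0+R)\,(b^R+m)}{1-\epsilon}\sum_{j=0}^t\Lambda^j .
\]
\end{lemma}

\begin{proof}
A cell is a triple $(x,r,a)$ with $x\in V$, $0\le r<R$ and $0\le a<W$. Its ball is $B(x,r_0+r)$, its age is $a$ and its price is
$b^ru_a$. The prover keeps a finite list of cells, initially the single cell $(o,0,0)$, with the following invariant. In round $t$,
for every $t'$ with $\max\{0,t-W\}\le t'<t$, the set $\{s_{t'}\ge p/2\}$ is covered by the balls of the cells of age at most $t-1-t'$.

\emph{Choice of $K_t$.} Add a cell $(x,0,0)$ for each extra problem $x$ used in round $t$. Let $(x_i,r_i,a_i)$ be the cells now on the
list and $\Psi_t$ their total price. By \eqref{eq:window} and the invariant, their balls cover $\supp D_t$. Partition $\supp D_t$ into
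possibly empty sets $Y_i$, with $Y_i$ inside the ball of cell $i$. Put
\[
c_i=b^{r_i}(b-u_{a_i+1})\in(0,b^R],\qquad c=\sum_ic_i .
\]
Order the cells by increasing $D_t(Y_i)/c_i$, and let $F$ be the longest initial segment with $\sum_{i\in F}c_i\le\epsilon c$. By the
ordering and by the maximality of $F$,
\[
\sum_{i\in F}D_t(Y_i)\le\frac1c\sum_{i\in F}c_i\le\epsilon,\qquad\sum_{i\in F}c_i\ge\epsilon c-b^R .
\]
Set $K_t=\bigcup_{i\notin F}Y_i$ and $s_t=s^{K_t}$. This is admissible.

\emph{Update.} A cell in $F$ has its age raised by one, and is deleted if the age reaches $W$. A cell outside $F$ becomes
$(x_i,r_i+1,0)$ if $r_i+1<R$. If $r_i+1=R$, it is replaced by at most $b^R$ cells $(y,0,0)$ whose balls cover $B(x_i,r_0+R)$. The new
cells of age $0$ cover $B(K_t,1)=\{s_t\ge p/2\}$. Every old ball remains covered with age raised by at most one, unless its cell had
age $W-1$. Such a cell served only $t'=t-W$, which now leaves the window. So the invariant is preserved.

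\emph{Price.} The successors of a cell outside $F$ cost at most $b^{r_i+1}$, and the successor of a cell in $F$ costs
$b^{r_i}u_{a_i+1}=b^{r_i+1}-c_i$. By \eqref{eq:u},
\[
\Psi_{t+1}\le\sum_ib^{r_i+1}-\epsilon c+b^R+m=\Lambda\Psi_t+b^R+m .
\]
Since $\Psi_0=1$, this gives $\Psi_t\le(b^R+m)\sum_{j\le t}\Lambda^j$. Each cell costs at least $1-\epsilon$ and contributes at most
$v(r_0+R)$ vertices to $K_t$.
\end{proof}

\subsection{A curriculum against all provers}

A $b$-spread geodesic of length $n\le\infty$ from $x$ is a random path $\gamma_0=x,\gamma_1,\dots$ with $n$ steps such that
$\dist(x,\gamma_j)=j$ and $\Pr(\gamma_j=y)\le b^{-j}$ for all $j$ and $y$.

\begin{lemma}[Spread geodesics]\label{lem:spread}
If $1<b<g$ and $n<\infty$, there is a $b$-spread geodesic of length $n$ from some vertex. If $G$ is quasi-transitive and $g>1$, there is
an infinite $g$-spread geodesic from some vertex.
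\end{lemma}

\begin{proof}
There is a sphere $\Sigma=\{y:\dist(z,y)=\ell\}$ with $|\Sigma|>v(n)b^\ell$, since otherwise $v(\ell)=O(b^\ell)$. Fix a breadth-first
spanning tree rooted at $z$. Write $|x|=\dist(z,x)$, and let $N(x)$ be the number of vertices of $\Sigma$ in the subtree of $x$. Choose
$x\in B(z,\ell)$ maximising $N(x)b^{|x|}$. Comparison with $z$ gives $N(x)b^\ell\ge|\Sigma|$, so $N(x)>v(n)$. As
$N(x)\le v(\ell-|x|)$, we have $\ell-|x|>n$. Let $\gamma$ be the first $n$ steps of the tree path from $x$ to a uniformly chosen
descendant in $\Sigma$. For a descendant $y$ at distance $j$ from $x$, maximality gives $\Pr(\gamma_j=y)=N(y)/N(x)\le b^{-j}$.

For the second claim take $b_n\uparrow g$ and a $b_n$-spread geodesic of length $n$. After applying automorphisms and passing to a
subsequence, all of them start at the same vertex. There are finitely many paths of each length from it, so along a further subsequence
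the law of every initial segment converges. The limit is $g$-spread.
\end{proof}

\paragraph{Tokens.}
A token follows a prescribed sequence $\gamma_0,\gamma_1,\dots$ in which consecutive vertices are equal or adjacent. It has a progress
$r$ and an age $a$, both initially $0$, and it sits at $\gamma_r$. If $\gamma_r\in K_t$, it succeeds in round $t$ and $(r,a)$ becomes
$(r+1,0)$. Otherwise it fails and $(r,a)$ becomes $(r,a+1)$. It dies when its age reaches $W$. Tokens are launched in round $t\ge1$ from
$B(K_{t-1},1)$, or in round $0$ from $o$, where they must succeed. In a round $t\ge1$, a live token therefore has
$s_{t-1-a}(\gamma_r)\ge p/2$. So every distribution on the positions of live tokens satisfies \eqref{eq:window}.

A vertex with training mass above $\epsilon$ always belongs to $K_t$. In particular, a curriculum can walk from any known vertex to any
other vertex by training on point masses along a path.

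\begin{lemma}[Weighted retry]\label{lem:grow}
Let $\nu$ be the law of a $b$-spread geodesic of length $n\le\infty$ from a vertex at which tokens can be launched in round $t_0$. There
is a curriculum with window $W$ under which every admissible prover sequence satisfies, for all finite $j\le n$,
\[
|K_{t_0+j}\cap\supp D_{t_0+j}|\ge(1-\epsilon)(1-1/b)\,\Lambda^j .
\]
\end{lemma}

\begin{proof}
Launch a token along every path $\gamma$. Give the live tokens the weight $b^r(b-u_{a+1})\,\nu(d\gamma)$, and let $D_t$ be the normalised
image of this weight on their positions. Put $\Psi_t=\int_{\mathrm{live}}b^ru_a\,d\nu$, so that $\Psi_{t_0}=1$. The integrand of a token
becomes $b^{r+1}$ after a success and $b^{r+1}-b^r(b-u_{a+1})$ after a failure. The failing tokens carry at most an $\epsilon$ fraction of
the weight. By \eqref{eq:u},
\[
\Psi_{t+1}\ge\int_{\mathrm{live}}b^r\big(b-\epsilon(b-u_{a+1})\big)\,d\nu=\Lambda\Psi_t .
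\]
Since all $u_a\le1$, the total weight in round $t_0+j$ is at least $(b-1)\Psi_{t_0+j}\ge(b-1)\Lambda^j$. The tokens at a vertex $y$ all
have $r=\dist(\gamma_0,y)$ and have $\nu$-measure at most $b^{-r}$, so their weight is at most $b$. The known vertices carry at least a
fraction $1-\epsilon$ of the weight, which gives the bound.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:assemble}

For $b>g$ there is $R$ with $v(R)\le b^R$, so Lemma~\ref{lem:cover} applies with $r_0=0$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Lemma~\ref{lem:cover} gives a prover with $\limsup|K_t|^{1/t}\le\max\{1,\Lambda_W(b,\epsilon)\}$, and we let $b\downarrow g$. For the lower
bound, $K_t$ is never empty, so we may assume $\Lambda_W(g,\epsilon)>1$, which forces $g>1$. Walk to the start of an infinite $g$-spread
geodesic and apply Lemma~\ref{lem:grow} with $b=g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
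(a) Here $g(1-\epsilon^W)<1$. Choose $b>g$ with $b(1-\epsilon^W)<1$. Then $\Lambda<1$, and Lemma~\ref{lem:cover} gives the claim.

(b) Here $g(1-\epsilon^W)>1$. Choose $b\in(1,g)$ with $\Lambda_W(b,\epsilon)>1$, and let $x_n$ be the start of a $b$-spread geodesic of
length $n$. For $n=1,2,\dots$, walk to $x_n$, run Lemma~\ref{lem:grow}, and continue from any known vertex. Then $\sup_t|K_t|=\infty$. If
$G$ is quasi-transitive, Theorem~\ref{thm:rate} gives $|K_t|\to\infty$.

Now let $G$ be arbitrary and $\epsilon<c_W/(1+3c_W)$. Choose $\alpha\in(\epsilon,1/3)$ with $\epsilon'=\epsilon/(1-3\alpha)<c_W$. Choose $b$
and $x_n$ as above for the level $\epsilon'$, so that $\Lambda'=\Lambda_W(b,\epsilon')>1$. After walking to $x_1$, the curriculum works in
periods. A period of type $n$ has $n+1$ rounds, and the first period has type $1$. In a period of type $n$, $D_t$ is a mixture of four parts.
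\begin{enumerate}
\item Mass $\alpha$ stays at $x_n$.
\item Mass $\alpha$ sits on one vertex, which continues along a path from $x_n$ to $x_{n+1}$ and waits there.
\item Mass $1-3\alpha$ runs Lemma~\ref{lem:grow} afresh from $x_n$ at level $\epsilon'$.
\item Mass $\alpha$ is uniform on those vertices that part 3 charged in the last round of the previous period and that have been known in
that round and in every round since. In the first period it stays at $x_1$.
\end{enumerate}
The next period has type $n+1$ if part 2 is at $x_{n+1}$ in the last round, and type $n$ otherwise. Parts 1 and 2 are always known, so all
moves and launches respect \eqref{eq:window}, and the type tends to infinity. The error within part 3 is at most $\epsilon'$. The set in
part 4 keeps at least a fraction $1-\epsilon/\alpha>0$ of its vertices in each round. Hence in round $j\in\{0,\dots,n\}$ of a period of type
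$n\ge2$,
\[
|K_t|\ge(1-\epsilon')(1-1/b)\max\big\{(\Lambda')^j,\ (1-\epsilon/\alpha)^{j+1}(\Lambda')^{n-1}\big\}.
\]
The minimum of the right side over $j$ tends to infinity with $n$.
\end{proof}

\subsection{Breadth-first retry and the lattice}\label{sec:props}

In this section $\delta=\epsilon^W$.

\begin{proof}[Proof of Proposition~\ref{prop:bfs}]
A problem that is queued in round $t\ge1$ and has failed $a$ times is adjacent to $K_{t-1-a}$, so the rule has window $W$. Let $S_t$,
$F_t$ and $Q_t$ be the solved, dropped and queued problems at the start of round $t$, and let $U_t$ be their disjoint union. We claim
\[
|F_t|+\sum_{x\in Q_t}\epsilon^{W-a(x)}\le\delta|U_t| .
\]
This holds for $t=0$. In a round, the failing problems carry at most an $\epsilon$ fraction of the sum, and their terms are multiplied by
$1/\epsilon$, a dropped problem ending with the term $1$. The terms of solved problems disappear. Each new problem adds $\delta$ to both
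sides. This proves the claim.

Every term of the sum is at least $\delta$, so $|F_t|\le\delta(|S_t|+|F_t|)$. Since $B(S_t,1)\subseteq U_t$,
\[
|U_t|\ge(1+h)|S_t|\ge\Theta\,(|S_t|+|F_t|).
\]
Therefore $|Q_t|\ge(1-1/\Theta)|U_t|>0$, and the queue never empties. Also $U_t\subseteq S_{t+W}\cup F_{t+W}$, which gives
$|U_{t+W}|\ge\Theta|U_t|$. Finally $\max_xD_t(x)\le\epsilon^{1-W}/|Q_t|$, so $|K_t|\ge(1-\epsilon)\epsilon^{W-1}|Q_t|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
\emph{Upper bound.} There is $C_d\ge2$ such that every ball of radius $2R$ is covered by $C_d$ balls of radius $R$. Apply
Lemma~\ref{lem:cover} with $r_0=R=\lceil2\ln(C_d)/\delta\rceil$ and $b=C_d^{1/R}$. Then $b(1-\delta)\le e^{-\delta/2}$, so $\Lambda<1$, and
\eqref{eq:Lambda} gives $1\le b(1-\delta)\Lambda^{-W}$. Hence $\Lambda\le e^{-\delta/(2W)}$ and
$|K_t|=O_{d,W}(\delta^{-d}\cdot\delta^{-1})$.

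\emph{Lower bound.} Let $\zeta=1/(2\epsilon)$. Consider at most $N$ live tokens, and train on their positions with weights $\zeta^a$. If the
total weight is at most $2N$, the failing tokens have weight at most $2\epsilon N$, which becomes at most $N$ when they age. So the total
weight remains at most $2N$, and at most $N\zeta^{-W}$ tokens die in the round.

Put $n=\lfloor\zeta^W/2\rfloor$ and $r=\lfloor\zeta^W/(2W)\rfloor$. Send $n$ tokens from $o$ to the centres of $n$ disjoint balls of radius
$r$, where they wait. None dies, because $n\zeta^{-W}<1$, so all arrive. Now replace each token by $v(r)$ copies of the same age, one
heading along a geodesic to each vertex of its ball and waiting there. The weight bound holds with $N=nv(r)$. In the next $Wr$ rounds at
most $N/2$ tokens die. Each survivor succeeds at least $r$ times and so reaches its own target. Training uniformly on the survivors gives
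$|K_t|\ge(1-\epsilon)nv(r)/2=\Omega_{d,W}(\delta^{-d-1})$.
\end{proof}

\section{Local curricula: proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

\paragraph{Roadmap.} Lemma~\ref{lem:cut} describes one round of the prover. Parts (a) and (b) apply it with a moving and with a fixed
protected region. Part (c) adds the lower bound of Lemma~\ref{lem:blind}.

\medskip
Put $r=k+1$. For a probability measure $D$ and a set $K$ let
\[
z(D,K)=D\{x:B(x,r)\subseteq K\}+\beta\,D\{x:B(x,r)\text{ meets both }K\text{ and }V\setminus K\}.
\]
If $B(x,r)\subseteq K$, then $s^K\equiv p$ on $B(x,k)$. If $B(x,r)$ misses $K$, then $s^K\equiv0$ on $B(x,k)$. So for $s_t=s^K$,
Definition~\ref{def:local} gives
\begin{equation}\label{eq:z}
\mu_{t+1}(\Omega)\le z(D_t,K)\,\mu_t(\Omega).
\end{equation}

\begin{lemma}[Cutting]\label{lem:cut}
Let $\epsilon\in(0,1)$, $0<\kappa<\epsilon/\chi$ and $N_0\ge1$. There is $N\ge1$ such that for every finitely supported probability
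measure $D$ and every $\Pi\subseteq V$ with $|\Pi|\le N_0$, some set $K$ satisfies
\[
\Pi\subseteq K\subseteq\Pi\cup B(\supp D,r),\qquad D(K)\ge1-\epsilon,
\]
and at least one of $|K|\le N$ and $z(D,K)\le1-\kappa$.
\end{lemma}

\begin{proof}
\emph{With property A.} Let $\eta=(\epsilon-\kappa)/(1+\beta)$. Take nonempty pieces inside $\supp D$ of diameter at most $S$, at pairwise
distance greater than $2r$, with total mass at least $1-\eta$. Here $S$ does not depend on $D$. Call a piece protected if its mass exceeds
$\eta$ or it meets $B(\Pi,r)$. A vertex is within distance $r$ of at most one piece, so at most $N_0+1/\eta$ pieces are protected.

Discard unprotected pieces one at a time. Stop when none is left, or when the next step would bring the mass of the retained pieces below
$1-\epsilon$. Let $K$ be the union of $\Pi$ and the $r$-neighbourhoods of the retained pieces. If no unprotected piece is left, then
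$|K|\le N_0+(N_0+1/\eta)v(S+r)$. Otherwise the retained mass is below $1-\epsilon+\eta$. The ball $B(x,r)$ lies in $K$ for $x$ in a retained
piece and misses $K$ for $x$ in a discarded piece. Hence $z(D,K)\le1-\epsilon+\eta+\beta\eta=1-\kappa$.

\emph{General graphs, $\beta=1$.} Since $\kappa<\epsilon/v(r)$, we can choose $\eta>0$ with
\[
\frac{\epsilon-\eta v(r)}{v(r)(1+\eta/\epsilon)}\ge\kappa .
\]
Let $H=\Pi\cup\{x:D(x)>\eta\}$, so that $|H|\le N_0+1/\eta$. One of the disjoint sets $B(H,(j+1)r)\setminus B(H,jr)$,
$0\le j\le\lfloor1/\eta\rfloor$, has mass at most $\eta$. For this $j$ put $Y=\supp D\setminus B(H,(j+1)r)$. If $D(Y)\le\epsilon$, take
$K=\Pi\cup(\supp D\setminus Y)$. Its size is at most $(N_0+1/\eta)\,v((\lfloor1/\eta\rfloor+1)r)$.

Suppose $D(Y)>\epsilon$, and put $c_y=D(B(y,r))$ for $y\in Y$. These balls miss $B(H,jr)$, so $c_y\le\eta v(r)$ and
\[
\epsilon<\sum_{y\in Y}c_y\le v(r)\,D(B(Y,r))\le v(r)(D(Y)+\eta)\le v(r)(1+\eta/\epsilon)D(Y).
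\]
Order $Y$ by decreasing $D(y)/c_y$, and let $Z$ be the longest initial segment with $\sum_{y\in Z}c_y\le\epsilon$. Then
$\sum_{y\in Z}c_y\ge\epsilon-\eta v(r)$, and by the ordering
\[
D(Z)\ge D(Y)\,\frac{\sum_{y\in Z}c_y}{\sum_{y\in Y}c_y}\ge\kappa .
\]
Take $K=\Pi\cup(\supp D\setminus B(Z,r))$. Then $D(K)\ge1-\epsilon$. The set $K$ misses $B(Z,r)$, so $z(D,K)\le1-D(Z)\le1-\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(a)]
Let $\chi(1-\rho)<\epsilon<1$. Choose $\kappa\in(1-\rho,\epsilon/\chi)$ and then $n$ with $A_n>(1-\kappa)^n$. Take $N$ from
Lemma~\ref{lem:cut} with $N_0=v(kn)$. In every round the prover applies the lemma to $D_t$ and to a ball $\Pi$ specified below, and plays
$s^{K_t}$ for the resulting set $K_t$. Call a round small if $|K_t|\le N$. A new epoch starts in round $0$ and after every small round.

\emph{Marked mass.} We have $\supp D_{t+1}\subseteq B(K_t,1)$. So in the first round $t_0$ of an epoch, some vertex $y$ has
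$D_{t_0}(y)\ge1/(v(1)N)$. Mark the part of $\mu_{t_0}$ with position $y$. The update of $\mu_t$ is linear, so the descendants of the marked
part form a measure below $\mu_t$. Use $\Pi=B(y,kn)$ for the next $n$ rounds. In each of them the marked mass lies in $B(y,k(n-1))$ and
sees only the pass rate $p$. It therefore follows the free chain and is conserved. After $n$ rounds some vertex $y'$ carries at least a
fraction $A_n$ of it. Keep the mark only on this part, and repeat with $y'$ in place of $y$ until the epoch ends. The marked mass is
positive, so $\mu_t\ne0$ for all $t$.

\emph{Length of an epoch.} Suppose that none of the first $jn$ rounds of the epoch is small. By \eqref{eq:z} and the lemma,
\[
\frac{A_n^{\,j}}{v(1)N}\,\mu_{t_0}(\Omega)\ \le\ \mu_{t_0+jn}(\Omega)\ \le\ (1-\kappa)^{jn}\mu_{t_0}(\Omega).
\]
Since $A_n>(1-\kappa)^n$, this bounds $j$ by a constant that does not depend on the epoch. So small rounds occur at bounded intervals.
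Finally $K_0$ is finite and $|K_{t+1}|\le N_0+v(r+1)|K_t|$, so $\sup_t|K_t|<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(b)]
Put $\varrho=M^n(\omega,\omega)^{1/n}$, let $\chi(1-\varrho)<\epsilon<1$, and choose $\kappa\in(1-\varrho,\epsilon/\chi)$. Suppose that the
free chain is at $\omega$ at time $j$ with probability $c>0$. Apply Lemma~\ref{lem:cut} in every round with the fixed ball
$\Pi=B(o,k(j+n))$. Trajectories that are at $\omega$ at the times $j,j+n,j+2n,\dots$ see only the pass rate $p$. Hence
$\mu_{j+in}(\Omega)\ge c\varrho^{in}>0$ for all $i$. If $|K_t|>N$ for all large $t$, then \eqref{eq:z} gives
$\mu_t(\Omega)=O((1-\kappa)^t)$, a contradiction. So $|K_t|$ does not tend to infinity.
\end{proof}

The next lemma is the point-mass count that \citet[Appendix~F]{jiang2026} uses for $\NB$.

\begin{lemma}\label{lem:blind}
If the free kernels move the position by at most one edge, every admissible prover sequence for $\C^\flat$ satisfies
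$|K_t|\ge(1-\epsilon)^{t+1}/\max_y\Pr(X_t=y)$.
\end{lemma}

\begin{proof}
Proposals from $K_t$ pass the filter, so $\mu_t(\Omega)\ge(1-\epsilon)^t$. The measure $\mu_t$ is below the law of the free chain at time
$t$. Hence $(1-\epsilon)^{t+1}\le\mu_t(\Omega)D_t(K_t)\le\Pr(X_t\in K_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(c)]
Let $m_n=\max_{\omega,y}\Pr_\omega(X_n=y)$. The maximum is attained on a whole orbit of states. By homogeneity there are $q$, $\ell$ and
$c>0$ such that each position carries at most $q$ states, and such that for every state $\omega$ and every orbit there are a state $\omega'$
in the orbit and $j\le\ell$ with $M^j(\omega,\omega')\ge c$.

A law concentrated on one position gives mass at least $1/q$ to some state. From this law, the position after $j+n$ steps has an atom of
mass at least $cm_n/q$, for some $j\le\ell$. The remaining $\ell-j$ steps spread this atom over at most $v(k\ell)$ vertices. So
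\[
\frac{c\,m_n}{q\,v(k\ell)}\le A_{n+\ell}\le\rho^{n+\ell},
\]
and $m_n=O(\rho^n)$. Lemma~\ref{lem:blind} gives $\ediv(\C^\flat)\ge1-\rho$. The curricula $\C$ and $\C^\flat$ have the same free kernel, so
part (a) bounds $\ebdd$ by $1-\rho$ for both.
\end{proof}

\section{Applications: proofs of Corollaries~\ref{cor:walks} and~\ref{cor:questions}}\label{app:cor}

\paragraph{Roadmap.} By Theorem~\ref{thm:entropy} and Lemma~\ref{lem:blind}, each claim reduces to an estimate for a point mass of the free
chain. We first check property~A for trees.

\begin{lemma}\label{lem:tree}
Every tree of bounded degree has property~A.
\end{lemma}

\begin{proof}
Root the tree, and let layer $j$ consist of the levels in $[jr,(j+1)r)$. Fix an integer $J\ge\max\{2,1/\eta\}$, and remove the layers whose
indices lie in the residue class modulo $J$ of least mass. Join two remaining vertices if their distance is at most $r$, and take the
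components as pieces. No join crosses a removed layer, so a piece lies in a band of at most $(J-1)r$ levels, starting at some level $\ell$.
Joined vertices have the same ancestor at level $\max\{0,\ell-r\}$. So every piece has diameter at most $2Jr$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:walks}]
(a) The lower bound is due to Chen and Li. It also follows from Lemma~\ref{lem:blind} and
$P^t(o,y)\le\sqrt{\pi(y)/\pi(o)}\,\|P\|^t$. For the upper bounds, apply Theorem~\ref{thm:entropy}(b) with $k=1$ and $\omega=o$, using
$v(2)\le\Delta^2+1$ and $\limsup_nP^n(o,o)^{1/n}=\|P\|$ \citep[Section~6.2]{lp2016}. An invariant $P$ is homogeneous, so
$\ebdd(P)=\ediv(P)$ by Theorem~\ref{thm:entropy}(c).

(b) Let the degree be $q+1\ge3$. Suppose first that $1-\lambda_0\le2\sqrt q/(q+1)$, that is, $\lambda_0\ge(\sqrt q-1)^2/(q+1)$. Since
$g\le q$, Theorem~\ref{thm:cap} gives
\[
\ediv(\NB)\le1-\frac1q\le\frac{q+1}q\cdot\frac{\sqrt q+1}{\sqrt q-1}\,\lambda_0\le9\lambda_0 .
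\]
Otherwise let $b_n$ count the non-backtracking walks of length $n$ from $o$ to $o$, and put $\alpha=\limsup_nb_n^{1/n}$. The cogrowth formula
of Grigorchuk and Northshield \citep[Section~6.3]{lp2016} states that in this case $\alpha>\sqrt q$ and
$(q+1)(1-\lambda_0)=\alpha+q/\alpha$.

After its first step, the states of $\NB$ are directed edges. Each walk counted by $b_n$, $n\ge1$, consists of a path of some length
$j\ge0$, a closed walk of length $\ell=n-2j$ that is also cyclically non-backtracking, and the reversed path. The number of such closed walks
with last edge $e$ is $q^\ell M^\ell(e,e)$, and every $e$ that occurs here is reachable. Let $\sqrt q\le\alpha'<\alpha$. If
$M^\ell(e,e)\le(\alpha'/q)^\ell$ held for all $\ell$ and all reachable $e$, then
\[
b_n\le\sum_{0\le j<n/2}(q+1)^2q^j(\alpha')^{n-2j}\le(q+1)^2n(\alpha')^n,
\]
which is false. Letting $\alpha'\uparrow\alpha$ in Theorem~\ref{thm:entropy}(b) gives
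\[
\ediv(\NB)\le1-\frac\alpha q=\frac{q+1}q\cdot\frac\alpha{\alpha-1}\,\lambda_0\le9\lambda_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:questions}]
(a) This is Theorem~\ref{thm:cap} with $W=1$ and $g=2^{1/L}$. The value is attained by $\NB$ \citep[Theorem~3]{jiang2026}.

(b) We use the test function of \citet[Appendix~D]{jiang2026}. Put $\theta=\pi/(2(L-3k))$, so that $\theta k<\pi/2$. Let $f(u)=1$ for
$u\le2k$, $f(u)=\cos(\theta(u-2k))$ for $2k\le u\le L-k$, and $f(u)=0$ for $u\ge L-k$. Fix a vertex $z$ of degree $3$ and put
$\psi(x)=f(\dist(z,x))$. We claim that $M_t\psi\ge\cos(\theta k)\psi$ for every $t$.

Let $u=\dist(z,x)$. If $u\le k$, then $\psi\equiv1$ on $B(x,k)$, and if $u\ge L-k$, then $\psi(x)=0$. In the remaining cases $B(x,k)$ is a
path, and equivariance under its reflection makes the free step symmetric. So it suffices to show
\[
\tfrac12\big(f(u+j)+f(u-j)\big)\ge\cos(\theta j)f(u)\qquad(0\le j\le k).
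\]
For $u<2k$ this holds because $f(u-j)=f(u)=1$ and $f(u+j)\ge f(2k+j)=\cos(\theta j)$. For $2k\le u<L-k$ it follows from the addition
formula, because $f(w)\ge\cos(\theta(w-2k))$ on $[k,L]$ with equality at $w=u$. This proves the claim.

Every vertex is within distance $L/2$ of some such $z$, and $\psi\le\mathbf 1_{B(z,L)}$. Hence
$A_n\ge f(L/2)\cos^n(\theta k)/v(L)$ with $f(L/2)>0$, and $1-\rho\le1-\cos(\theta k)\le\theta^2k^2/2$. Apply
Theorem~\ref{thm:entropy}(a) and Lemma~\ref{lem:tree}.

(c) Take the Baumslag--Solitar group $\langle\sigma,\tau\mid\tau\sigma\tau^{-1}=\sigma^2\rangle$, with edges $\{x,x\sigma\}$ and
$\{x,x\tau\}$ and $o=1$. It is torsion-free and solvable, so $\lambda_0=0$ \citep{kesten1959}. From $x$, propose $x\tau$ with probability
$1/2$ and each of $x\sigma^{\pm1}$ with probability $1/4$.

\emph{The rule is in $\mathcal P_0(4)$.} A $5$-cycle is labelled by a cyclically reduced word that equals $1$ and so has $\tau$-exponent sum
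zero. It cannot be $\sigma^{\pm5}$. It cannot have four letters $\tau^{\pm1}$, since at least two sign changes would each need a separating
letter. So up to rotation it is $\tau\sigma^i\tau^{-1}\sigma^j$ with $|i|+|j|=3$ and $2i+j=0$. The $5$-cycles are therefore the translates of
$(1,\tau,\sigma^2\tau,\sigma^2,\sigma)$, and distinct translates are different cycles because the group is torsion-free. Each $\sigma$-edge lies
on three of them and each $\tau$-edge on two. Orient the $\tau$-edges from $x$ to $x\tau$. On a $5$-cycle the heads of the two $\tau$-edges are
consecutive and their tails are not. The ball $B(x,4)$ contains every $5$-cycle that meets $B(x,2)$. So every isomorphism of rooted balls of
radius $4$ preserves the neighbour $x\tau$ and the pair $x\sigma^{\pm1}$.

\emph{Point masses.} Let $n_i$ be the exponent sum of the $\sigma$-steps between the $i$-th and the $(i+1)$-th $\tau$-step, $i\ge0$. The $n_i$
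are independent. Each has the parity of the number of these steps, so it is even with probability $2/3$. If $m$ of the first $t$ steps are
$\tau$-steps, then
\[
X_t=\sigma^w\tau^m\qquad\text{with}\qquad w\equiv\sum_{i<m}2^in_i\pmod{2^m},
\]
and the element $X_t$ determines the pair $(w,m)$. Fix such a pair. If $m\le t/4$, its probability is at most $e^{-t/8}$ by Hoeffding's
inequality. If $m>t/4$, the congruence prescribes the parity of each $n_i$, $i<m$, given the earlier ones, so the probability is at most
$(2/3)^{t/4}$. Both bounds are at most $e^{-t/10}$. Lemma~\ref{lem:blind} gives $\ediv\ge1-e^{-1/10}>0.09$.
\end{proof}

\end{document}
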